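# Orthant Transformations for Fixed-Diagonal Semidefinite Programs: Exponential Degree and Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The transformation of Burer, Monteiro and Zhang parametrizes the set $\{z:\mathrm{Diag}(z)+H\succ0\}$ by $n$ positive variables. It is a polynomial of degree $2^{n-1}$ in the off-diagonal data $H$. In this paper, we prove that this degree is exactly optimal among all semialgebraic transformations that use $n$ variables, are polynomial in $H$, and are valid for every real $H$. Evaluating any such transformation requires circuit depth at least $n-1$. We then construct a transformation that is not polynomial in $H$ and has depth $\mathcal O(\log^2n)$ in arithmetic operations and square roots. It is an analytic diffeomorphism from the same orthant, and it can also be evaluated within the sparse flop and space bounds of the original. Its Jacobian and inverse Jacobian are polynomially bounded in $n$ and in the norms of the slack matrix and its inverse. Finally, if injectivity is not required, the degree drops to $n^{\mathcal O(\log n)}$ once either rational dependence on $H$ or one more variable is allowed.

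**Keywords:** transformation, semidefinite program, Cholesky factorization, lower bound, parallel complexity.

**AMS subject classification:** 90C22, 90C30, 14P10, 68Q17.

## 1 Introduction

This paper studies the cost of removing a semidefinite constraint by a change of variables. Burer, Monteiro and Zhang [4] considered semidefinite programs (SDPs) in which the diagonal of the slack matrix is free. These include the duals of fixed-diagonal SDPs such as the MAXCUT relaxation. They showed that the diagonal of the Cholesky factor can replace the diagonal of the slack matrix as the variable, so that the strictly feasible set becomes an orthant. Their transformation uses the least possible number of variables, divides only by those variables, and costs as much as one sparse Cholesky factorization. It is the basis of the interior-point algorithms in [5, 6].

The recursion that defines the transformation resembles Cholesky factorization, but it behaves very differently. The pivots of a given matrix are ratios of determinants, so they can be computed in parallel time $\mathcal O(\log^2n)$ [2]. When the pivots are given and the diagonal is sought, the degree in the data doubles with every column. It is natural to ask whether some other transformation avoids this growth.

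We answer this question in two parts. First, among transformations that use $n$ variables, are polynomial in the data and are valid for all data, that of [4] has the smallest possible degree. We make no assumption on how a transformation is organized, and its dependence on the variables need only be semialgebraic. The reason for the bound is that every such transformation has the recursion of [4] as a limit. Second, outside this class an exponential improvement is possible. Using square roots and data-dependent divisions, we construct a diffeomorphism from the same orthant that has depth $\mathcal O(\log^2n)$, the same order of sequential cost, and polynomial growth and conditioning. Table 1 collects the results.

**Table 1: Transformations Valid for All Data**

| | Variables | Dependence on data | Map | Bounds |
|---|---|---|---|---|
| [4] | $n$ | polynomial | diffeomorphism | degree $2^{n-1}$ |
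| Theorem 3.2 | $n$ | polynomial | any with dense image | degree $\ge2^{n-1}$, depth $\ge n-1$ |
| Theorems 4.2, 4.4 | $n$ | with square roots | diffeomorphism | depth $\mathcal O(\log^2n)$ |
| Theorem 5.1(a) | $n$ | rational | surjection | degree $n^{\mathcal O(\log n)}$ |
| Theorem 5.1(b) | $n+1$ | polynomial | surjection | degree $n^{\mathcal O(\log n)}$ |

Several other approaches remove or replace a semidefinite constraint. Vanderbei and Benson [15] keep the original variables and treat the pivots as concave constraint functions. Renegar's radial transformation [14] uses the smallest eigenvalue, which is nonsmooth and in general not expressible by radicals. For the primal feasible set, Archakov and Hansen [1] and, more recently, Hansen and Tong [10] give smooth parametrizations through matrix functions. We know of no earlier lower bound for the transformations considered here, and of no earlier exact one with $n$ variables and sublinear depth.

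This paper is organized as follows. Section 2 defines the class of transformations and gives examples. Section 3 proves the lower bound. Section 4 constructs and analyzes the parallel transformation. Section 5 shows that neither the number of variables nor the polynomial dependence can be relaxed in the degree bound. The last section contains some final remarks.

### 1.1 Preliminary notation

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, $\mathcal H^n$ for those with zero diagonal, and $\Re^n_{++}$ for the open positive orthant. The vector of ones is $e$, and $\mathrm i=\sqrt{-1}$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The leading $j\times j$ block of $A$ is $A_{[j]}$, and the $j$-th *pivot* of $A$ is $\det A_{[j]}/\det A_{[j-1]}$. The empty determinant equals one.

The adjacency matrix of a graph $G$ is $A_G$. The *treewidth* of $G$ is the least $\kappa$ such that $G$ has a chordal supergraph whose cliques have at most $\kappa+1$ vertices.

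A *circuit* has variables and real constants as inputs, binary gates $+,-,\times,\div$, and square-root gates. Every gate must be defined over the reals on the whole domain. The *depth* is the largest number of gates on a path.

## 2 The Class of Transformations and Examples

Throughout, $n\ge2$. For $z\in\Re^n$ and a symmetric matrix $H$, define
$$S(z,H)\equiv\mathrm{Diag}(z)+H,\qquad \mathcal F(H)\equiv\{z: S(z,H)\succ0\}.$$
We use the same notation for matrices of other sizes. Up to an affine change of variables, the dual MAXCUT relaxation is
$$\inf\{e^Tz: z\in\mathcal F(H)\},\tag{1}$$
where $H\in\mathcal H^n$ is the weighted adjacency matrix.

**Definition 2.1** *A* transformation with $N$ variables *is a semialgebraic map $\Phi:W\times\mathcal H^n\to\Re^n$, where $W$ is a semialgebraic set of dimension $N$, such that $\Phi(W,H)$ is a dense subset of $\mathcal F(H)$ for every $H\in\mathcal H^n$. It is* data-polynomial *if there is a $D$ such that $\Phi(w,\cdot)$ is a polynomial map of degree at most $D$ for every $w\in W$. The least such $D$ is its* degree.

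Density forces $N\ge n$, and it suffices to preserve the infimum of every continuous objective. Neither injectivity nor continuity in $w$ is required. Every map computed by a circuit is semialgebraic. It is polynomial in the data if its divisors and radicands depend only on $w$.

**Example 2.2** *The Transformation of Burer, Monteiro and Zhang*

Given $d_1,\dots,d_{n-1}>0$ and $d_n\ge0$, define
$$b_{ij}=H_{ij}-\sum_{l<j}\frac{b_{il}b_{jl}}{d_l}\quad(i>j),\qquad C_i(d,H)=d_i+\sum_{l<i}\frac{b_{il}^2}{d_l}.\tag{2}$$
Then $C(d,H)$ is the unique $z$ for which $S(z,H)$ has pivots $d$. The transformation of [4] is
$$\Psi(w,H)=C((w_1^2,\dots,w_n^2),H),\qquad w\in\Re^n_{++}.$$
By induction, $b_{ij}$ has degree at most $2^{j-1}$ in $H$. Hence $\Psi$ is data-polynomial of degree at most $2^{n-1}$.

The growth is visible at very simple points. For $w=e$ and $H=2(ee^T-I)$, the entries $b_{ij}$ in columns $j=1,2,3,\dots$ equal $2,-2,-6,-42,-1806,\dots$. Thus $\|\Psi(e,H)\|$ is doubly exponential in $n$.

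**Example 2.3** *Nonpositive Data*

If $H\le0$ entrywise, the classical theory of M-matrices shows that $z_i=(1-(Hw)_i)/w_i$ maps $\Re^n_{++}$ bijectively onto $\mathcal F(H)$. This formula has degree one, but it fails for other sign patterns. Our lower bound therefore depends on the requirement that a transformation be valid for all data, as $\Psi$ is.

## 3 The Lower Bound

In this section, we first state the results and explain the main ideas. The proofs follow in a separate subsection.

### 3.1 Statement of the results

A *rule* is a polynomial map $r:\mathcal H^n\to\Re^n$. It is a *Cholesky rule* if, after a reordering of the indices, $r(H)=C(d,H)$ for constants $d_1,\dots,d_{n-1}>0$ and $d_n=0$.

**Theorem 3.1** *Let $\Phi$ be a data-polynomial transformation with $n$ variables. Then there are points $w^k\in W$ such that $\Phi(w^k,\cdot)$ converges coefficientwise to a Cholesky rule.*

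**Theorem 3.2** *Let $\Phi$ be a data-polynomial transformation with $n$ variables, and let $f\equiv e^T\Phi$ be the transformed objective of (1). Let $G$ be a graph on $n$ vertices with treewidth $\kappa\ge1$. Then, for some $w\in W$,*

*(a) the polynomial $t\mapsto f(w,tA_G)$ has degree at least $2^\kappa$;*

*(b) every circuit that computes this polynomial on an interval has depth at least $\kappa$.*

*In particular, $\Phi$ has degree at least $2^{n-1}$, which $\Psi$ attains, and every circuit for $\Phi$ or $f$ has depth at least $n-1$.*

Bounded-degree expanders have treewidth $\Omega(n)$. Hence these transformations have exponential degree and require linear depth even when they are applied to sparse, uniformly weighted MAXCUT instances.

### 3.2 The main ideas

A data-polynomial transformation is a family of rules whose graphs fill a dense part of the positive definite cone. Two facts about such a family give Theorem 3.1.

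1. *A dimension count.* An $n$-parameter family of graphs has at most an $(n-1)$-parameter family of new limits. These limits cover the boundary of the cone, so near a generic boundary point they must lie inside that boundary.

2. *A rigidity property.* The only rules whose graphs lie inside the boundary are the Cholesky rules.

The first fact is in the spirit of Bröcker's work on limits of semialgebraic families [3]. A limit of graphs need not be a graph, because coefficients may diverge. We exclude this by a rescaling of the kind used by Zalcman [16]; see also Jelonek [12] for polynomial curves that arise from nonproperness.

### 3.3 Proofs and technical results

We begin with the rigidity property. The auxiliary parameters $v$ serve the induction, which starts at $n=1$.

**Lemma 3.3** *Let $r:\mathcal H^n\times\Re^k\to\Re^n$ be a polynomial map such that $S(r(H,v),H)$ is positive semidefinite and singular for all $(H,v)$. Then $r$ does not depend on $v$ and is a Cholesky rule.*

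**Proof.** For $n=1$ we have $r=0$, as required. Let $n\ge2$.

We first show that some $r_i$ is independent of $H$. Otherwise, there is a real pair $(H,v)$ for which all $n$ polynomials $t\mapsto r_i(tH,v)$ are nonconstant. They are nonnegative, so each has degree at least two. The off-diagonal entries of $S(r(tH,v),tH)$ have degree at most one. The product of the diagonal entries therefore has larger degree than every other term of the determinant, which contradicts singularity. After reordering, we may assume that $r_1=a(v)$.

We next show that $a$ has no complex zero. Suppose that $a(v_0)=0$ with $v_0\in\mathbb C^k$. Let $P$ be the adjacency matrix of the path $2,3,\dots,n$. For $h\in\Re^{n-1}$, take
$$H=\begin{bmatrix}0&h^T\\ h&P\end{bmatrix},$$
and let $B(h)$ be the trailing block of order $n-1$ of $S(r(H,v_0),H)$. Singularity is a polynomial identity, so it also holds at $v_0$, where it reads
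$$h^T\mathrm{adj}(B(h))\,h=0.$$
Replace $h$ by $th$, divide by $t^2$, and let $t\to0$. This gives $h^T\mathrm{adj}(B(0))h=0$ for all $h$, so the symmetric matrix $\mathrm{adj}(B(0))$ is zero. However, deleting the first row and last column of $B(0)$ leaves a triangular matrix with unit diagonal. This is a contradiction. Hence $a$ is a nonzero constant $d_1$, and $d_1>0$ by semidefiniteness.

Finally, consider the Schur complement of the entry $d_1$. It is positive semidefinite and singular. Its off-diagonal and diagonal entries are
$$\tilde H_{ij}=H_{ij}-H_{i1}H_{j1}/d_1,\qquad \tilde r_i=r_i-H_{i1}^2/d_1\qquad(i,j\ge2).$$
The change of variables $H\mapsto(\tilde H,H_{21},\dots,H_{n1})$ is a bijection with a polynomial inverse. Thus $\tilde r$ satisfies the hypothesis in dimension $n-1$, with parameters $(v,H_{21},\dots,H_{n1})$. By induction it is a Cholesky rule in $\tilde H$, and substituting back gives (2). ∎

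For a set $X$, let $\mathrm{fr}\,X\equiv\mathrm{cl}\,X\setminus X$. We use the following standard facts about semialgebraic sets and maps [7, Chapters 4 and 6].

- If $X\ne\emptyset$, then $\dim\mathrm{fr}\,X<\dim X$.
- Taking images does not increase dimension.
- The union of a semialgebraic family of sets of dimension at most $a$, indexed by a set of dimension at most $b$, has dimension at most $a+b$.
- A semialgebraic family of nonempty sets has a semialgebraic selection.

**Lemma 3.4** *Let $\Phi$ be a data-polynomial transformation with $n$ variables. Then the closure of $\mathcal R\equiv\{\Phi(w,\cdot):w\in W\}$ contains a rule $r$ such that $S(r(H),H)$ is positive semidefinite and singular for all $H$.*

**Proof.** Let $M=n(n-1)/2$, and let $D\ge1$ bound the degree of $\Phi$. Give all spaces of polynomials the Euclidean norm on coefficients. By interpolation, the coefficients of $\Phi(w,\cdot)$ are semialgebraic in $w$. Hence $\mathcal R$ is semialgebraic of dimension at most $n$. Write
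$$\Gamma(r)\equiv\{S(r(H),H):H\in\mathcal H^n\}$$
for the graph of a rule.

*Step 1: equations for the graphs.* Fix an integer $E$ with
$$\binom{E+M+1}{M+1}>\binom{DE+M}{M}.$$
By counting coefficients, any $M+1$ polynomials of degree at most $D$ on $\mathcal H^n$ satisfy a nonzero polynomial relation of degree at most $E$.

Let $\mathcal Q$ be the compact set of tuples $q=(q_T)$, where $T$ runs over all sets of $M+1$ coordinates of $\mathcal S^n$, and $q_T$ is a polynomial in those coordinates of norm one and degree at most $E$. Let $V(q)\subset\mathcal S^n$ be the common zero set of the $q_T$. Then
$$\dim V(q)\le M\qquad\text{for every }q\in\mathcal Q,$$
because a set of larger dimension projects onto a set with nonempty interior in some $M+1$ coordinates.

By the choice of $E$, there is a semialgebraic map $r\mapsto q(r)$ on $\mathcal R$ with $\Gamma(r)\subseteq V(q(r))$. The set
$$\mathcal B\equiv\Big\{\Big(\frac r{1+\|r\|},\,q(r)\Big):r\in\mathcal R\Big\}$$
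is bounded and has dimension at most $n$. Hence the projection $\mathcal Q_0$ of $\mathrm{fr}\,\mathcal B$ to $\mathcal Q$ has dimension at most $n-1$.

*Step 2: a generic boundary point.* Let $V^*(q)$ consist of the nonsingular matrices in $V(q)$. The set
$$\mathcal E\equiv\bigcup_{q\in\mathcal Q_0}\mathrm{fr}\,V^*(q)$$
has dimension at most $(M-1)+(n-1)$.

Let $\Sigma$ be the set of singular positive semidefinite matrices whose proper principal submatrices are positive definite. Near $nI-ee^T$, it is the graph of the last diagonal entry as a function of all the other entries. Thus $\dim\Sigma=M+n-1$, and we can fix $S_0=S(z^0,H_0)\in\Sigma\setminus\mathcal E$.

Since $z^0\in\mathrm{cl}\,\mathcal F(H_0)$, there are $r^k\in\mathcal R$ with $r^k(H_0)\to z^0$. Pass to a subsequence along which the corresponding points of $\mathcal B$ converge, and let $\bar q=\lim q(r^k)$. The limit point is not in $\mathcal B$. Otherwise $r^k$ would converge to some $r\in\mathcal R$, and $r(H_0)=z^0\notin\mathcal F(H_0)$. Therefore $\bar q\in\mathcal Q_0$.

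The matrix $S_0$ is singular and lies outside $\mathcal E$, so it has a neighborhood $U$ disjoint from $V^*(\bar q)$. Every limit of matrices $S^k\in\Gamma(r^k)$, along any subsequence, lies in $V(\bar q)$. Consequently,
$$\text{every such limit that lies in $U$ is singular.}\tag{3}$$

*Step 3: the rules $r^k$ are bounded.* Suppose that $\|r^k\|\to\infty$ along a subsequence. Write
$$r^k(H_0+Y)=r^k(H_0)+\sum_{j=1}^Dr^{k,j}(Y),$$
where $r^{k,j}$ is homogeneous of degree $j$. For large $k$, define $\epsilon_k>0$ by $\sum_j\epsilon_k^j\|r^{k,j}\|=1$. Then $\epsilon_k\to0$. Along a further subsequence, the maps $Y\mapsto r^k(H_0+\epsilon_kY)$ converge to $z^0+\psi(Y)$, where $\psi$ is a nonzero polynomial map with $\psi(0)=0$.

For each $Y$, the matrix $S_0+\mathrm{Diag}(\psi(Y))$ is a limit of points of $\Gamma(r^k)$. By (3), its determinant vanishes for small $Y$, and hence identically. Let $J\equiv\{i:\psi_i\not\equiv0\}$, which is nonempty. Expanding the determinant gives
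$$0\equiv\sum_{J'\subseteq J}\det\big(S_0\setminus J'\big)\prod_{i\in J'}\psi_i(Y),$$
where $S_0\setminus J'$ is obtained by deleting the rows and columns in $J'$. The term $J'=J$ has a positive coefficient because $S_0\in\Sigma$, and it has larger degree than every other term. This is a contradiction.

*Step 4: the limit.* A subsequence of $r^k$ converges to a rule $r$ with $r(H_0)=z^0$. The matrix $S(r(H),H)$ is positive semidefinite for all $H$. By (3), it is singular for $H$ near $H_0$, and hence for all $H$. ∎

**Proof of Theorem 3.1.** Apply Lemma 3.3 to the rule given by Lemma 3.4. ∎

The next lemma is Kung's degree argument [13], in a form that allows square roots.

**Lemma 3.5** *If a circuit of depth $\delta$ with one variable $t$ computes a polynomial of degree $D$ on an interval, then $D\le2^\delta$.*

**Proof.** On a subinterval, the values of all gates are analytic algebraic functions of $t$. They generate a finite extension of $\mathbb C(t)$, so they are meromorphic functions on one compact Riemann surface. Let $\pi(a)$ be the number of poles of $a$, counted with multiplicity. Constants have $\pi=0$, and $\pi(\sqrt a)=\pi(a)/2$. The sum, difference, product and quotient of $a$ and $b$ each have at most $\pi(a)+\pi(b)$ poles. The output therefore has at most $2^\delta\pi(t)$ poles, whereas a polynomial of degree $D$ in $t$ has $D\,\pi(t)$. ∎

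**Proof of Theorem 3.2.** Let $r$ be the Cholesky rule given by Theorem 3.1, and number the vertices in its order. Substitute $H=-tA_G$ into (2) and put $\beta_{ij}=-b_{ij}$. Then
$$\beta_{ij}=t(A_G)_{ij}+\sum_{l<j}\frac{\beta_{il}\beta_{jl}}{d_l}.\tag{4}$$
These polynomials in $t$ have nonnegative coefficients and no constant term, so no cancellation occurs.

The pairs with $\beta_{ij}\not\equiv0$ form a supergraph of $G$. By (4), the later neighbors of each vertex form a clique in this supergraph, so it is chordal. It therefore contains a clique $v_0<v_1<\dots<v_\kappa$.

For $a>c\ge1$, the sum defining $\beta_{v_av_c}$ contains a positive multiple of $\beta_{v_av_{c-1}}\beta_{v_cv_{c-1}}$. Induction on $c$ gives $\deg\beta_{v_av_c}\ge2^c$ for all $a>c\ge0$. By (2), the polynomial $r_{v_\kappa}(-tA_G)$, and hence also $r_{v_\kappa}(tA_G)$, has degree at least $2^\kappa$.

By convergence of coefficients, the same holds for $\Phi_{v_\kappa}(w^k,tA_G)$ when $k$ is large. All components of $\Phi(w^k,tA_G)$ are positive for real $t$, so their leading terms cannot cancel in $f$. This proves (a), and Lemma 3.5 gives (b).

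For the last statement, take the complete graph, for which $\kappa=n-1$. Apply Lemma 3.5 to both $\Phi_{v_\kappa}$ and $f$, and recall the upper bound on the degree of $\Psi$ from Example 2.2. ∎

## 4 A Transformation of Polylogarithmic Depth

In this section $n\ge3$ and $m\equiv n-2$. We determine the first $m$ diagonal entries all at once, by shifting an arbitrary vector along $e$ into the feasible set. Two auxiliary variables make this shift smooth and invertible. Their two degrees of freedom are then recovered and used as the last two pivots.

### 4.1 Preliminaries

Let $p$ be the least power of two with $p\ge m$. For $A\in\mathcal S^m$, let $\mu_1,\dots,\mu_m$ be its eigenvalues, and put $\mu_j=\bar\mu\equiv\mathrm{tr}(A)/m$ for $m<j\le p$. For $\epsilon>0$, define
$$\phi(A,\epsilon)\equiv\frac1p\sum_{j=1}^p\arg(\mu_j+\mathrm i\epsilon),\qquad \rho(A,\epsilon)\equiv\cot\phi-\cot\frac\pi{2p},$$
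$$\Lambda(A,\epsilon)\equiv2+\frac{4\|A-\bar\mu I\|_F^2}{\epsilon^2},\qquad g(A,\epsilon)\equiv\epsilon\Lambda\rho .$$
All arguments are taken in $(0,\pi)$. Sums of angles of this kind are familiar from special Lagrangian geometry [11]. Part (a) below allows us to evaluate them without eigenvalues.

**Lemma 4.1** *For all $A\in\mathcal S^m$ and $\epsilon>0$, the following statements hold.*

*(a) The pivots $\delta_1,\dots,\delta_m$ of $A+\mathrm i\epsilon I$ exist and have positive imaginary parts, and*
$$\sum_{j=1}^m\arg\delta_j=\sum_{j=1}^m\arg(\mu_j+\mathrm i\epsilon).$$
*In particular, $\phi$, $\rho$ and $g$ are analytic.*

*(b) For all real $a$, we have $1\le\frac{d}{da}g(A+aI,\epsilon)\le\Lambda^2$.*

*(c) If $\rho(A,\epsilon)>0$, then $A\succ0$. If $A\succ0$, then $\partial\rho/\partial\epsilon<0$, and $\rho(A,\cdot)$ takes every positive value.*

**Proof.** (a) Each matrix $A_{[j]}+\mathrm i\epsilon I$ is nonsingular, and $1/\delta_j$ is the last diagonal entry of its inverse. This entry is a convex combination of numbers $1/(\lambda+\mathrm i\epsilon)$ with $\lambda$ real. Hence $\mathrm{Im}\,\delta_j>0$. Both sums are arguments of $\det(A+\mathrm i\epsilon I)$. They are continuous in $A$ and agree at $A=0$, so they agree everywhere.

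(b) Put $\nu\equiv\epsilon\cot\phi$. Since $\phi$ is an average of the angles, $\nu$ lies between the extreme eigenvalues of $A$. Therefore $(\mu_j-\nu)^2\le2\|A-\bar\mu I\|_F^2$, and
$$\epsilon^2+\mu_j^2\le\epsilon^2+2\nu^2+4\|A-\bar\mu I\|_F^2\le\Lambda(\epsilon^2+\nu^2).$$
The same inequality holds with $\mu_j$ and $\nu$ interchanged. Adding $aI$ shifts every $\mu_j$ by $a$ and leaves $\Lambda$ unchanged, so it suffices to differentiate at $a=0$. There
$$\frac{d\nu}{da}=\frac1p\sum_{j=1}^p\frac{\epsilon^2+\nu^2}{\epsilon^2+\mu_j^2}\in[\Lambda^{-1},\Lambda],$$
and $dg/da=\Lambda\,d\nu/da$.

(c) If $\rho>0$, the $p$ positive angles sum to less than $\pi/2$, so every $\mu_j$ is positive. For the second statement, we have
$$\frac{\partial\rho}{\partial\epsilon}=-\Big(1+\frac{\nu^2}{\epsilon^2}\Big)\frac1p\sum_{j=1}^p\frac{\mu_j}{\mu_j^2+\epsilon^2},\tag{5}$$
which is negative when $A\succ0$. In that case $\phi$ increases from $0$ to $\pi/2$ as $\epsilon$ runs over $(0,\infty)$. Thus $\rho$ decreases from $+\infty$ to $-\cot(\pi/(2p))\le0$. ∎

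### 4.2 Transforming the orthant into the feasible set

Fix $H\in\mathcal H^n$. For $u\in\Re^m$, we write $g(u,\epsilon)$ and $\rho(u,\epsilon)$ for the values at $A=S(u,H_{[m]})$. Let $h_j\equiv(H_{j1},\dots,H_{j,j-1})^T$.

Given $w=(w_1,\dots,w_m,s,\epsilon)\in\Re^n_{++}$, define $\Theta(w,H)\equiv z=(z',z_{n-1},z_n)$ by the following steps:

1. Set $u_j=w_j-1/w_j$ for $j=1,\dots,m$.
2. Set $y=g(u,\epsilon)/s$, $\tau=s(1+y^2)$ and $z'=u+\tau e$.
3. Set $d_{n-1}=y+\sqrt{1+y^2}$ and $d_n=\rho(z',\epsilon)$.
4. Set $z_j=d_j+h_j^T\big(S(z,H)_{[j-1]}\big)^{-1}h_j$ for $j=n-1,n$.

**Theorem 4.2** *The map $\Theta$ is analytic in $(w,H)$. For every $H\in\mathcal H^n$, the map $\Theta(\cdot,H)$ is an analytic diffeomorphism from $\Re^n_{++}$ onto $\mathcal F(H)$.*

**Proof.** We show that each step is an analytic diffeomorphism. Step 1 is clearly one from $\Re^n_{++}$ onto $\Re^m\times\Re^2_{++}$.

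Step 2 sends $(u,s,\epsilon)$ to $(z',y,\epsilon)$. Given any $(z',y,\epsilon)\in\Re^m\times\Re\times\Re_{++}$, define
$$\chi(\tau)\equiv g(z'-\tau e,\epsilon)-\frac{\tau y}{1+y^2}.$$
The preimages of $(z',y,\epsilon)$ correspond exactly to the positive roots of $\chi$, through $u=z'-\tau e$ and $s=\tau/(1+y^2)$. Since $|y|/(1+y^2)\le1/2$, Lemma 4.1(b) gives
$$\tfrac12\le-\chi'(\tau)\le2\Lambda^2.\tag{6}$$
Hence $\chi$ has exactly one real root. This root is analytic in $(z',y,\epsilon)$ by the implicit function theorem, and it is positive if and only if $\chi(0)=g(z',\epsilon)>0$. Thus step 2 is an analytic diffeomorphism onto
$$\{(z',y,\epsilon):\epsilon>0,\ \rho(z',\epsilon)>0\}.$$

By Lemma 4.1(c), the map $(z',y,\epsilon)\mapsto(z',d_{n-1},d_n)$ of step 3 is an analytic diffeomorphism from this set onto $\mathcal F(H_{[m]})\times\Re^2_{++}$.

Step 4 makes $d_{n-1}$ and $d_n$ the last two pivots of $S(z,H)$. By the Schur complement criterion, it is an analytic diffeomorphism onto $\mathcal F(H)$. All the formulas are also analytic in $H$. ∎

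The construction applies to the whole problem class of [4]. There the constraint is $Z+B(x)\succeq0$, where $B:\Re^k\to\mathcal S^n$ is given, and $Z$ ranges over the symmetric matrices supported on the diagonal and on $\ell$ prescribed off-diagonal pairs.

**Corollary 4.3** *The map $\Theta$ induces a bijection from $\Re^n_{++}\times\Re^{\ell+k}$ onto $\{(Z,x):Z+B(x)\succ0\}$. This bijection and its inverse are as smooth as $B$.*

**Proof.** Keep $x$ and the off-diagonal entries of $Z$ as variables. They determine the off-diagonal part $H$ of $Z+B(x)$. Put $\mathrm{diag}(Z)=\Theta(w,H)-\mathrm{diag}(B(x))$. The inverse of $\Theta(\cdot,H)$ is analytic in $(z,H)$ by the implicit function theorem. ∎

### 4.3 Complexity of the evaluation

Let $\mathrm{nz}(L)$ be the number of entries of the symbolic Cholesky factor of $S(z,H)$. The bounds given in [4] for evaluating $\Psi$ are $\mathcal O(n\,\mathrm{nz}(L))$ flops and $\mathcal O(\mathrm{nz}(L))$ space. We count a square root as one flop.

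**Theorem 4.4** *The map $\Theta$ can be evaluated exactly in either of the following ways:*

*(a) by a circuit of polynomial size and depth $\mathcal O(\log^2n)$;*

*(b) in $\mathcal O(n\,\mathrm{nz}(L))$ flops and $\mathcal O(\mathrm{nz}(L))$ space.*

*For any $b\in\Re^n$, the gradient of $b^T\Theta(\cdot,H)$ also costs $\mathcal O(n\,\mathrm{nz}(L))$ flops.*

**Proof.** If $\zeta$ and $\zeta'$ lie in the open upper half-plane, then so does $\zeta/|\zeta|+\zeta'/|\zeta'|$, and its argument is the mean of their arguments. Apply this operation along a complete binary tree whose leaves are $\delta_1,\dots,\delta_m$ and $p-m$ copies of $\bar\mu+\mathrm i\epsilon$. By Lemma 4.1(a), the value $\zeta$ at the root has argument $\phi$, so $\cot\phi=\mathrm{Re}\,\zeta/\mathrm{Im}\,\zeta$. Given the pivots, this takes $\mathcal O(n)$ real operations and depth $\mathcal O(\log n)$.

For (a), the pivots needed in steps 2 and 3 and the quadratic forms in step 4 are ratios of determinants with nonzero denominators. Determinants have division-free circuits of polynomial size and depth $\mathcal O(\log^2n)$ [2]. A constant number of rounds of such circuits suffices, and the remaining operations have depth $\mathcal O(\log n)$.

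For (b), steps 2 and 3 each need one complex symmetric $LDL^T$ factorization. By Lemma 4.1(a), no interchanges are required, so the factors lie within the symbolic pattern. Step 4 needs one real factorization whose last two pivots are prescribed. Each factorization takes $\mathcal O(n\,\mathrm{nz}(L))$ flops and $\mathcal O(\mathrm{nz}(L))$ space.

The computation in (b) has no branches, and all its radicands are positive. Reverse differentiation therefore gives the gradient at a constant multiple of its flop count [9]. ∎

### 4.4 Growth and conditioning

By Theorem 3.2, every data-polynomial transformation with $n$ variables grows at least like $\|H\|^{2^{n-1}}$ along a ray, for some fixed $w$. In contrast, $\Theta$ satisfies bounds whose exponents do not depend on $n$.

**Theorem 4.5** *There is an absolute constant $c$ with the following property. For $w\in\Re^n_{++}$ and $H\in\mathcal H^n$, let $S=S(\Theta(w,H),H)$ and $J=\partial\Theta/\partial w$, and put*
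$$K_w\equiv\max\{n,\|H\|,\max_jw_j,\max_jw_j^{-1}\},\qquad K_S\equiv\max\{n,\|S\|,\|S^{-1}\|\}.$$
*Then $K_S\le K_w^c$, $K_w\le K_S^c$, and $\max\{\|J\|,\|J^{-1}\|\}\le K_w^c$.*

**Proof.** Let $S'=S_{[m]}$. The quantity $\Lambda$ is the same at $u$ and at $z'$. We have $\chi(0)=\epsilon\Lambda d_n$ and $\chi(\tau)=0$. Also, $g(S'-\lambda_{\min}(S')I,\epsilon)\le0$ by Lemma 4.1(c). Hence (6) and Lemma 4.1(b) give
$$\tau/2\le\epsilon\Lambda d_n\le2\Lambda^2\tau,\qquad\lambda_{\min}(S')\ge\epsilon d_n/\Lambda.\tag{7}$$
Given $K\ge n$, call a quantity *moderate* if its norm is at most $K^{\mathcal O(1)}$, with an absolute exponent.

First take $K=K_w$. Recall that $|\nu|\le\|A\|$, and note that $0\le\cot(\pi/(2p))\le2n$. Each $\mu_j$ is 1-Lipschitz in each diagonal entry of $A$, so
$$|\partial\rho/\partial A_{ll}|\le(1+\nu^2/\epsilon^2)/\epsilon.$$
Together with (5), this shows that $\rho$, $\Lambda$, $g$ and their first derivatives in the diagonal of $A$ and in $\epsilon$ are moderate whenever $A$ is.

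It follows in turn that $u$, $y$, $\tau^{\pm1}$, $z'$ and $d_{n-1}^{\pm1}$ are moderate. By (7), so are $d_n^{\pm1}$ and $(S')^{-1}$. Applying step 4 and the block inverse formula twice shows that $S$ and $S^{-1}$ are moderate. The Jacobians of all four steps are therefore moderate. Their inverses are moderate for the following reasons.

- In step 1, the Jacobian is diagonal with entries at least one.
- In step 2, the inverse is obtained by implicit differentiation of $\chi(\tau)=0$, and $|\chi'|\ge1/2$.
- In step 3, the Jacobian is triangular and differs from the identity in only two rows. Their diagonal entries are $d_{n-1}/\sqrt{1+y^2}$ and $\partial\rho/\partial\epsilon$. By (5), $|\partial\rho/\partial\epsilon|\ge\lambda_{\min}(S')/(\|S'\|^2+\epsilon^2)$.
- In step 4, the Jacobian is unit triangular and differs from the identity in only two rows.

This proves the first and third inequalities.

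Now take $K=K_S$. The pivots $d_{n-1},d_n$ and the value of $\nu$ at $S'$ lie between the extreme eigenvalues of $S$. Since
$$y=\frac{d_{n-1}-d_{n-1}^{-1}}2,\qquad\epsilon=\frac{\nu}{d_n+\cot(\pi/(2p))},$$
the quantities $y$, $\epsilon^{\pm1}$ and $\Lambda$ are moderate. By (7), so is $\tau^{\pm1}$. Then $s^{\pm1}$ and $u=z'-\tau e$ are moderate, and hence so is each $w_j^{\pm1}$. ∎

## 5 Relaxing the Hypotheses of the Lower Bound

In this section, we show that square roots are not needed to escape the exponential degree, provided that injectivity is given up.

**Theorem 5.1** *There are transformations that map onto $\mathcal F(H)$ for every $H\in\mathcal H^n$ and have the following forms:*

*(a) $W=\Re^n_{++}$ and $\Phi=P/Q$, where the vector $P$ and the scalar $Q>0$ are polynomials in $(w,H)$ of degree $n^{\mathcal O(\log n)}$;*

*(b) $W=\Re^{n+1}_{++}$ and $\Phi$ is data-polynomial of degree $n^{\mathcal O(\log n)}$.*

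As in Section 4, we borrow variables to treat a block and then return them. Let $m\ge1$ and $B\in\mathcal S^m$ now be arbitrary. Let $\sigma_j(u)$ be the $j$-th elementary symmetric function of the eigenvalues of $S(u,B)$. It is a polynomial of degree $j$ in $(u,B)$.

**Lemma 5.2** *The formulas*
$$y_j=\frac{s_j-\sigma_j(u)}{t^j},\qquad z=u+2t(1+\|y\|^2)e,\qquad\xi=t\sum_{j=1}^m\frac1{s_j}$$
*define a map $(u,s,t)\mapsto(z,y,\xi)$ from $\Re^m\times\Re^m_{++}\times\Re_{++}$ onto $\mathcal F(B)\times\Re^m\times\Re_{++}$.*

**Proof.** Let $\tau=2t(1+\|y\|^2)$. Then $\sigma_j(u)>-t^j|y_j|\ge-(\tau/2)^j$. For every $x\ge\tau$,
$$\det(S(u,B)+xI)=x^m+\sum_{j=1}^m\sigma_j(u)x^{m-j}>x^m\Big(1-\sum_{j=1}^m2^{-j}\Big)>0.$$
Hence every eigenvalue of $S(u,B)$ exceeds $-\tau$, and $z\in\mathcal F(B)$.

Conversely, given $(z,y,\xi)$, put
$$u(t)=z-2t(1+\|y\|^2)e,\qquad s_j(t)=\sigma_j(u(t))+t^jy_j.$$
All $s_j(0)$ are positive, and $s_1$ is affine with negative slope. Let $t^*>0$ be the first zero of any $s_j$. On $(0,t^*)$, the continuous function $t\sum_j1/s_j(t)$ runs from $0$ to $\infty$, so it takes the value $\xi$. ∎

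**Proof of Theorem 5.1.** (a) Fernando and Gamboa [8] proved that there is a polynomial map from $\Re^2$ onto $\Re^2_{++}$. Fix one. For even $m$, substitute $u_j=w_j-1/w_j$ in Lemma 5.2 and apply the fixed map to the coordinates of $y$ in pairs. This gives a surjection
$$\Re^{2m+1}_{++}\to\mathcal F(B)\times\Re^{m+1}_{++}.\tag{8}$$

Suppose that we have a surjection from $\Re^n_{++}$ onto $\mathcal F(H_{[n-k]})\times\Re^k_{++}$, starting with the identity for $k=n$. If $k\ge5$, put $m=2\lfloor(k-1)/4\rfloor$, so that $2m+1\le k$ and $m\ge k/4$. Let $\hat S\succ0$ be the leading block of order $n-k$ determined so far, and write
$$H_{[n-k+m]}=\begin{bmatrix}H_{[n-k]}&X^T\\X&Y\end{bmatrix}.$$
Apply (8), with $B=Y-X\hat S^{-1}X^T$, to $2m+1$ of the $k$ remaining variables. By the Schur complement criterion, this gives a surjection onto $\mathcal F(H_{[n-k+m]})\times\Re^{k-m}_{++}$. Once $k\le4$, use the remaining variables as the last pivots.

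There are $\mathcal O(\log n)$ rounds. By Cramer's rule, each is a rational map of its input and $H$, whose numerators and common denominator have degree $n^{\mathcal O(1)}$. The denominator does not vanish on the domain. Degrees at most multiply under composition, so $\Phi=P/Q$ has degree $n^{\mathcal O(\log n)}$, with $Q$ nowhere zero. Replacing $(P,Q)$ by $(PQ,Q^2)$ makes $Q$ positive.

(b) Use the construction in (a) to map $w\in\Re^{n-1}_{++}$ onto $z'\in\mathcal F(H_{[n-1]})$. Let $S'=S(z',H_{[n-1]})$. For $t>0$, append the coordinate
$$z_n=h_n^T(S')^{-1}h_n+t/\det S'.$$
The result has the form $P/Q$, where $P$ and $Q>0$ are polynomials in $(w,t,H)$ of degree $n^{\mathcal O(\log n)}$. For fixed $t$, its image is $\{z\in\mathcal F(H):\det S(z,H)=t\}$.

With one more variable $s>0$, define
$$\Phi(w,t,s,H)\equiv sP+\Big(t+\frac{(1-sQ)^2\|H\|_F^2}{t}\Big)e.$$
This is polynomial in $H$ of degree $n^{\mathcal O(\log n)}$. With $a\equiv|1-sQ|\,\|H\|_F$, we have
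$$S(\Phi,H)=sQ\,S(P/Q,H)+(1-sQ)H+(t+a^2/t)I\succ0,$$
because $t+a^2/t>a$.

To prove surjectivity, let $z\in\mathcal F(H)$. By the intermediate value theorem, there is a $t\in(0,\lambda_{\min}(S(z,H)))$ with $\det S(z-te,H)=t$. Choose $w$ with $P/Q=z-te$, and put $s=1/Q$. Then $\Phi=z$. ∎

## 6 Final Remarks

The transformation of [4] uses the minimal number of variables and divides only by those variables. For a formula valid for all data, Theorem 3.2 shows that these two features together force its degree. Theorem 5.1 shows that neither feature does so alone. The lower bound does not cover formulas designed for a single sparsity pattern or sign pattern, as Example 2.3 illustrates.

All the complexity results concern exact arithmetic. Theorem 4.5 bounds the sensitivity of the map $\Theta$ itself. We have not analyzed rounding errors in its evaluation or tested it within an optimization algorithm. The two evaluation schemes in Theorem 4.4 are different, and the parallel one does not preserve the sparse flop count.

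Two questions remain open. The first is whether the degrees in Theorem 5.1 can be made polynomial in $n$. The second is whether a transformation can be rational and bijective while having subexponential degree.
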